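# Universal Link Prediction in Growing Networks with Hidden Stationary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse networks that grow one node at a time. Each node has a hidden position, and node $j$ links to an earlier node $i$ with probability $W(Z_i,Z_j)/j$. We construct a single online algorithm, running in near-linear time, that predicts the links of the next node asymptotically as well as the Bayes predictor, which knows the model and has unlimited computing power. The guarantee is a logarithmic-loss regret of $o(n)$ after $n$ nodes. It holds for every compact latent space, every continuous kernel $W$ and every stationary sequence of positions, none of which is known to the algorithm. It covers the growing Markov Stochastic Block Model with any number of communities, with no condition on separation, mixing or signal-to-noise ratio. For graphs that do not grow, the same guarantee would contradict the conjectured hardness of planted colouring.

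## 1 Introduction

A model for a growing network should tell us how the next node will connect. When links are driven by hidden attributes, the usual route is to choose a model, estimate the attributes, estimate their dynamics and plug in the results. If the average degree is bounded, each step can fail. We show that optimal prediction remains possible, efficiently and without a choice of model.

**Universal prediction.** For sequences over a finite alphabet, one efficient method attains the entropy rate of every stationary source [21], and mixtures of Markov predictors are consistent on average over time [2, 18]. Much less is known for sparse graphs. The compressor of [4] attains the leading term of the entropy of block models. At bounded degree that term has order $n\log n$, whereas the hidden attributes affect the term of order $n$. The compressor of [8] attains an order-$n$ term determined by the local weak limit, so it need not exploit communities that are invisible in this limit.

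**Computational barriers.** In the bounded-degree Stochastic Block Model (SBM), communities can be statistically detectable below the Kesten–Stigum threshold [3], where efficient algorithms are conjectured to fail [7, 13]. For general kernels, the algorithm of [1] learns the eigendirections lying above this threshold. This suggests that no efficient predictor can be optimal for all latent space models, even with independent attributes and known parameters.

**Growth models with hidden attributes.** Duchemin [9] introduced the Markov Stochastic Block Model (MSBM), in which the communities of successive nodes form a Markov chain. A version with positions on a sphere appears in [10]. The prediction guarantee of [9] needs at least logarithmic degrees, distinct connection profiles and a known number of communities, because it relies on exact clustering. To cope with clustering errors and to select the number of communities, [9] proposes hidden Markov heuristics. Community recovery in other growth models is studied in [12, 19]. In particular, Hajek and Sankagiri [12] seed message passing with estimated labels of the earliest nodes.

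**Model and motivations.** We consider the prediction problem of [9] at bounded average degree, where clustering errors cannot be avoided. We change the model in two ways. The sparsity factor is $1/j$ when node $j$ arrives, rather than a function of the final size, so that one process defines the graph at all times. The finite Markov chain is replaced by an arbitrary stationary process on a compact space.

**Contributions.** We give one algorithm whose regret against the Bayes predictor is $o(n)$ for every model in this class (Theorem 1). It keeps a bounded list of colourings of the recent nodes, applies all rules from a finite family, and discards near-duplicates. Two observations make it work. First, the distance between two colourings, as descriptions of the hidden positions, can be estimated although the positions cannot. Second, a small amount of noise leaves room to correct errors, even on an infinite latent space, so they do not accumulate over the $\log n$ scales of growth.

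Carrying information forward from a small seed is the idea behind spatial coupling [14]. Held-out nodes and comparison with a tree come from [16, 17]. We use the comparison of experiments of Blackwell and Le Cam [5, 15]; degradation by noise was used to compare belief propagation fixed points in [20]. The final mixture is a standard device [18].

**Outline.** Section 2 defines the model, Section 3 states the results and Section 4 describes the algorithm. The proof of Theorem 1 is in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $\mathrm{KL}$. For a signed measure, $\|\mu\|$ is its total variation norm, and $d_{TV}(\mu,\mu')=\|\mu-\mu'\|/2$.

## 2 Model

**Assumption A1.** The positions $(Z_i)_{i\ge1}$ form a stationary process with values in a compact metric space $\mathcal X$.

**Assumption A2.** The kernel $W:\mathcal X^2\to[0,\infty)$ is symmetric and continuous. We set $L=\max(1,\max W)$.

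Given the positions, the edges are independent, with
$$X_{i,j}\sim \mathrm{Ber}\big(\min\{1,\,W(Z_i,Z_j)/j\}\big),\qquad i<j.$$
Let $G_n$ be the graph on $[n]$ and $\mathbb P_n$ its law. The graph and the order of arrival are observed. The choice $W\equiv1$ gives the uniformly grown graph (see [6]), whose law we denote by $\mathbb U_n$.

**Examples.** A Markov chain on $\mathcal X=[K]$ gives the growing MSBM. The chain may be periodic, and several communities may have the same connection profile. The assumptions also cover mixed memberships, bounded degree corrections, random walks on a sphere with a continuous link function, and positions with long-range dependence.

**Error measure.** A *predictor* assigns to each $G_t$ a law $\hat{\mathbb P}(\cdot\mid G_t)$ for the set of neighbours of node $t+1$ in $[t]$. It may use independent random coins. The product of these laws is a law $\hat{\mathbb P}_n$ on graphs. Its *regret* is
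$$\mathrm{Reg}_n=\mathbb E\log\frac{\mathbb P_n(G_n)}{\hat{\mathbb P}_n(G_n)}=\sum_{t<n}\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot\mid G_t)\,\big\|\,\hat{\mathbb P}(\cdot\mid G_t)\big).\tag{1}$$
Here $\mathbb P(\cdot\mid G_t)$ is the Bayes predictor. It knows $W$ and the law of $Z$, and integrates over all hidden positions.

## 3 Theoretical results

### 3.1 A universal predictor

We count arithmetic operations, powers and random draws at unit cost.

**Theorem 1.** *The predictor of Section 4 takes only the graph as input, and processes the first $n$ nodes in $O\big((n+|E(G_n)|)\log n\big)$ operations. For every model satisfying A1 and A2,*
$$\mathrm{Reg}_n=o(n).$$
*Moreover, $\frac1n\mathrm{KL}(\mathbb P_n\|\mathbb U_n)$ converges.*

Equivalently, the code length $-\log\hat{\mathbb P}_n(G_n)$ has mean $H(G_n)+o(n)$. The proof compares two gains over the uniformly grown graph,
$$F_n=\mathrm{KL}(\mathbb P_n\|\mathbb U_n),\qquad \Gamma_n=\log\frac{\hat{\mathbb P}_n(G_n)}{\mathbb U_n(G_n)},\qquad \mathrm{Reg}_n=F_n-\mathbb E\Gamma_n .$$
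It has three parts.

- *i)* **A stable set.** We consider an oracle that sees the positions on the distant boundary of a tree approximating the graph. Its information can be nearly maintained with finitely many colours, despite small errors at each step (Proposition 1).
- *ii)* **Upper bound on $F_n$.** The Bayes gain per node is at most that of the oracle, up to a small error (Proposition 2).
- *iii)* **Lower bound on $\Gamma_n$.** The algorithm always holds a colouring close to the stable set, without knowing which one (Proposition 3).

### 3.2 Link prediction and collaborative filtering

Positions need not be identifiable under A1 and A2. We therefore use an observable form of collaborative filtering: the links of the new node into a set $\mathcal E_t\subset[t]$ are revealed, and its other links must be predicted.

**Corollary 1.** *Under A1 and A2,*
$$\frac1n\sum_{t<n}\mathbb E\,d_{TV}\big(\mathbb P(\cdot\mid G_t),\hat{\mathbb P}(\cdot\mid G_t)\big)\longrightarrow0 .$$
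*The same holds when both laws are also conditioned on $(X_{i,t+1})_{i\in\mathcal E_t}$, for any sets $\mathcal E_t$ determined by $G_t$.*

*Proof.* By (1) and the inequalities of Pinsker and Jensen, the average is at most $\sqrt{\mathrm{Reg}_n/(2n)}$. By the chain rule, conditioning both laws on some coordinates does not increase the expected divergence. ∎

Thus, for any decision about the next node's links with a loss in $[0,1]$, acting on $\hat{\mathbb P}$ gives an excess risk that vanishes on average over time.

### 3.3 The role of growth

Take independent uniform colours in $[K]$ and $W(x,y)=\frac{dK}{K-1}\mathbf 1_{x\ne y}$. This graph has the same local limit as the one with $W\equiv d$. The colours carry at most $n\log K$ nats, so the divergence between the two laws is at least
$$n\Big(d\log\frac K{K-1}-\log K\Big)-o(n).$$
This is linear in $n$ once $d\ge K\log K$, and Theorem 1 recovers all of it. The Kesten–Stigum condition, by comparison, requires $d$ of order $K^2$.

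Now use edge probabilities $W/n$ on a fixed set of $n$ nodes. The same computation gives a linear divergence from the Erdős–Rényi law when $d\ge2K\log K$. A polynomial-time predictor with regret $o(n)$ would then give a polynomial-time test between the two laws. This is conjectured to be impossible for $d<(K-1)^2$ [7, 13].

## 4 The prediction algorithm

### 4.1 Cells, blocks and counts

Fix integers $k\ge2$ and $\ell\ge1$, and set
$$\kappa=1/k,\qquad r=1+\kappa,\qquad B=k^2,\qquad M=(k+1)B,\qquad t_j=\ell\lfloor r^j\rfloor .$$
The *cell* $I_j=\{t_{j-1}+1,\dots,t_j\}$ is cut into *blocks* of $\ell$ consecutive nodes. The *window* is $V_j=I_{j-B+1}\cup\dots\cup I_j$. Its *bin* $b\in\{0,\dots,B-1\}$ is the cell $I_{j-b}$. Put
$$a_{bb'}=r^{-3}(1-r^{-1})\,r^{\min(b,b')-b'}\quad(b\neq b'),\qquad a_{bb}=0 .$$

**Held-out blocks.** Each block $\beta$ receives an independent uniform *ticket* $f_j(\beta)\in[M]$ for each of the $B$ windows $V_j$ containing it. Tickets are drawn once for each pair $(k,\ell)$. For $z\in[M]^{B-1}$, let $A_j(z)$ be the union of the blocks $\beta\subset V_j$ such that $f_{j+s}(\beta)\ne z_s$ for every $s\ge1$ for which this ticket exists. Asymptotically, $A_j(z)$ contains at least a fraction $(1-1/M)^B\ge1/r$ of each bin.

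**Counts.** Let $\chi$ be a colouring of $A=A_j(z)$ with $N$ colours, and write $A_{b'}=A\cap I_{j-b'}$. Let $v\notin A$ lie in bin $b$ of the *next* window $V_{j+1}$. Keep each edge $\{u,v\}$ with $u\in A_{b'}$ independently with probability
$$a_{bb'}\max(u,v)/|A_{b'}| .$$
This number is at most $1/r+o(1)$, since $\max(u,v)\le t_{j+1-\min(b,b')}$. For small $j$ we cap it at one and ignore empty bins. Let $Y_v(b',c)$ count the kept edges from $v$ to nodes of $A_{b'}$ with colour $c$, and put $Y_\beta=(Y_v)_{v\in\beta}$.

For large $j$, the pair $\{u,v\}$ gives a kept edge with probability
$$a_{bb'}W(Z_u,Z_v)/|A_{b'}| .\tag{2}$$
The coefficients do not depend on $j$. This is where the algorithm uses growth.

A *rule* maps a bin $b$, an index $i\in[\ell]$ and a count vector $Y$ to a law on $[N]$. A *score* is a positive function $h(Y)$. Either is *simple* if it takes rational values and is constant outside a finite set.

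### 4.2 One expert

An *expert* is specified by $(k,\ell,N)$, finite sets $\mathcal R$ and $\mathcal H$ of simple rules and scores, a rational $\vartheta>0$, an integer $U$, a first stage $j_0$ and a colouring $\chi_0$ of $V_{j_0}$. For each $z$ it maintains a list $\mathcal L_j(z)$ of colourings of $A_j(z)$.

To compare two colourings, put $e_u^c=\mathbf 1_{\chi_u=c}-\mathbf 1_{\chi'_u=c}$ and
$$\hat D(\chi,\chi')=\sum_{b,c}\frac1{|A_b|^2}\Bigg[\Big(\sum_{u\in A_b}e^c_u\Big)^2+\frac1{|I_{j+1}|}\sum_{v\in I_{j+1}}v^2\sum_{u\ne u'\in A_b}e^c_ue^c_{u'}X_{u,v}X_{u',v}\Bigg].$$

> **Algorithm 1.** Let $\mathcal L_{j_0}(z)$ consist of the restriction of $\chi_0$. For $j=j_0,j_0+1,\dots$:
>
> 1. **Prediction.** For $\chi\in\mathcal L_j(1,\dots,1)$, $h\in\mathcal H$ and $\beta\subset I_{j+1}$, let $\bar h_\beta$ be the mean of $h(Y_\beta)$ over the thinning coins. It is a function of the edges of $\beta$. Consider the law of the edges created by $I_{j+1}$ whose density with respect to $\mathbb U$ is the average, over $(\chi,h)$, of $\prod_\beta \bar h_\beta/\mathbb E_{\mathbb U}\bar h_\beta$. Predict each node of $I_{j+1}$ from this law, conditionally on the previous nodes.
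> 2. **Pruning.** Scan each list $\mathcal L_j(z)$. Keep a colouring if $\hat D>\vartheta$ for all colourings already kept. Keep at most $U$.
> 3. **Recolouring.** Fix $z$. For each $y\in[M]$, choose a rule in $\mathcal R$ and a *parent* in the pruned list $\mathcal L_j(y,z_1,\dots,z_{B-2})$. For each block $\beta\subset A_{j+1}(z)$ with $f_{j+1}(\beta)=y$, compute $Y_\beta$ from the parent and draw the colours of its nodes from the rule. The colourings obtained from all such choices form $\mathcal L_{j+1}(z)$.

### 4.3 Aggregation and complexity

Each list has at most $(U|\mathcal R|)^M$ members, and each edge is used in at most $B+1$ stages. The inner sum in $\hat D$ is a square minus its diagonal. Under $\mathbb U$ the counts are binomial, and the expectations in Step 1 reduce to finite sums because $h$ is simple. Hence expert $e$ uses at most $c_e(n+|E(G_n)|)$ operations, where $c_e\ge1$ is computable from its description.

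Enumerate the experts as $e=1,2,\dots$. Expert $e$ is switched on when $\log n\ge c_1+\dots+c_e$. It then processes the past, and uses Algorithm 1 from its next cell boundary $t_j$ with $j\ge j_0$. Until then it predicts with $\mathbb U$. Our predictor is
$$\hat{\mathbb P}_n=\tfrac12\mathbb U_n+\sum_{e\ge1}2^{-e-1}\,\hat{\mathbb P}^{\,e}_n .\tag{3}$$
It has the running time stated in Theorem 1, and $\Gamma_n\ge-\log2$.

## 5 Conclusion

In a growing latent space network, asymptotically optimal link prediction needs neither consistent clustering nor model selection, and it meets no computational barrier. The result has limits. It is an average over time, it gives no rate, and its constants are far too large for practical use. Rates for finite-state models, discontinuous kernels and an unobserved order of arrival are not treated here.

---

# Appendix

**Guidelines for the Appendix.** Section A defines the oracle. Sections B, C and D prove Propositions 1, 2 and 3. Section E deduces Theorem 1.

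In Sections A–D, the pair $(k,\ell)$ is fixed and A1 is replaced by the assumption that the sequence of *blocks* of positions is stationary and ergodic. We denote by $\rho$ the law of one block, and by $\pi$ the average of its $\ell$ marginals.

## A Channels and the tree recursion

### A.1 Two norms

For a signed measure $\mu$ on $\mathcal X$, put $W\mu=\int W(\cdot,y)\,\mu(dy)$ and
$$|\mu|=\big(\|W\mu\|_{L^2(\pi)}^2+\mu(\mathcal X)^2\big)^{1/2}\le2L\|\mu\| .$$
We have $|\mu|=\max_{\varphi\in\mathcal C}\langle\varphi,\mu\rangle$, where $\mathcal C$ is a compact convex symmetric set of continuous functions. By the Arzelà–Ascoli theorem, the ball $\{\|\mu\|\le1\}$ is totally bounded for the seminorm $|\cdot|$.

A *channel* $\nu=(\nu_b)_{b<B}$ gives for each bin the joint law of a position and a *mark* in a standard Borel space. We use the following terms.

- The channel is *exact* if the position has law $\pi$ in every bin.
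- It is a *state* if the marks lie in $[N]$. Then $\nu_b(c)$ is a measure on $\mathcal X$ for each colour $c$.
- Its *posterior* $m_b$ is the random conditional law of the position given the mark.
- A *garbling* $\nu g$ is obtained by passing the mark through a Markov kernel $g$, which may depend on $b$. The posterior of $\nu g$ is a conditional expectation of that of $\nu$.

We set $\|\nu-\nu'\|=\sum_b\|\nu_b-\nu_b'\|$ and $|\nu-\nu'|=\sum_{b,c}|\nu_b(c)-\nu'_b(c)|$. For general marks, the sum over $c$ is an integral of densities. Neither distance increases under a common garbling.

**Lemma 1.** *(a) The posteriors of two channels with the same mark space can be coupled so that*
$$\sum_b\mathbb E\|m_b-m_b'\|\le3\|\nu-\nu'\|,\qquad \sum_b\mathbb E|m_b-m_b'|\le5L|\nu-\nu'| .$$
*(b) If the posteriors of any two channels can be coupled with $\sum_b\mathbb E\|m_b-m'_b\|\le\delta$, then $\|\nu g-\nu'\|\le\delta$ for some $g$.*

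*Proof.* (a) In each bin, couple the marks maximally. If $w,w'$ are the densities of their laws, then
$$\min(w,w')\|m-m'\|\le\|wm-w'm'\|+|w-w'| .$$
The marks differ with probability $\frac12\int|w-w'|$, and $\|m-m'\|\le2$. Integrating gives the first bound. The second follows in the same way from $|m|\le2L$.

(b) Given $m$, draw $m'$ from the coupling, and then a mark of $\nu'$ from its law given $m'$. Conditionally on these draws, the position has law $m$. Replacing $m$ by $m'$ gives exactly $\nu'$. ∎

### A.2 The recursion

For $p\in[0,1)$, define
$$N_p\mu=(1-p)\mu+p\,\mu(\mathcal X)\pi,\qquad W_p(x,y)=\iint W\,d(N_p\delta_x)\,d(N_p\delta_y).$$
Then $0\le W_p\le L$ and $|W_p-W|\le2pL$.

The exact channel $T_p\nu$ is defined in bin $b$ as follows. Draw $(Z_1,\dots,Z_\ell)\sim\rho$ and a uniform index $i_0\in[\ell]$. For each $i$ and $b'$, draw independently a Poisson process of marks with intensity $a_{bb'}\,(W_p\nu_{b'}(dc))(Z_i)$. Call the collection of these processes $Y$. The new position is $Z_{i_0}$ and its mark is $(i_0,Y)$.

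We use three properties.

**(T1)** $\|T_p\nu-T_p\nu'\|\le\Lambda|\nu-\nu'|$, where $\Lambda\ge1$ depends only on $(k,\ell,L)$. Indeed, two Poisson processes can be coupled to differ with probability at most the norm of the difference of their intensities. Moreover $\|W_p\mu\|_{L^1(\pi)}\le2L|\mu|$.

**(T2)** $T_p(\nu g)$ is a garbling of $T_p\nu$: apply $g$ to every point.

**(T3)** If $1-p=(1-p')(1-q)$, then $T_p\nu$ is a garbling of $T_{p'}(N_q\nu)$. Indeed, with $\theta=W_{p'}N_q\nu$ we have $W_p\nu=(1-q)\theta+q\int\theta\,d\pi$. So it suffices to delete each point with probability $q$ and add an independent Poisson process. If $\nu$ is exact, then $N_q\nu$ is a garbling of $\nu$, and hence $T_p\nu$ is a garbling of $T_{p'}\nu$.

Let $\nu^{p,0}$ be the exact channel whose mark is the position, and set $\nu^{p,s+1}=T_p\nu^{p,s}$. Thus $\nu^{p,s}$ observes a Poisson tree of blocks, together with the positions at depth $s$. Every exact channel is a garbling of $\nu^{p,0}$. By (T2), each $\nu^{p,s+1}$ is therefore a garbling of $\nu^{p,s}$.

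The posteriors $m_b^{p,s}$ can thus be realized as a reverse martingale. For $s\ge1$ they lie in $L^1(\pi)$, because the Poisson intensities are dominated by a finite measure that does not depend on the positions. The vector-valued reverse martingale theorem gives
$$\mathbb E\|m_b^{p,s}-m_b^{p,\infty}\|\longrightarrow0 .\tag{4}$$
The *oracle* $\nu^{p,\infty}$ is the channel with mark $m_b^{p,\infty}$, which is also its posterior. It is a garbling of every $\nu^{p,s}$.

### A.3 The gain

Let $\mathcal G_p(\nu)$ be the divergence of the law of $Y$ in bin $0$ of $T_p\nu$ from its law when $W_p$ is replaced by $1$. Under the latter law, index $i$ receives a collection $S_i$ containing, for each $b$, a $\mathrm{Poisson}(a_{0b})$ number of independent copies of the function $y_b=W_pm_b$. Hence $\mathcal G_p(\nu)=\mathbb E[\Theta\log\Theta]$, where
$$\Theta=\int\rho(dx)\prod_{i=1}^\ell\Big[e^{\sum_ba_{0b}(1-\mathbb Ey_b(x_i))}\prod_{y\in S_i}y(x_i)\Big].\tag{5}$$
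The functions $y$ take values in $[0,L]$, the number of points is Poisson, and each marginal of $\rho$ is at most $\ell\pi$. Truncating the number of points and telescoping the product gives the following.

**(G)** The gain is uniformly continuous for the coupling distance $\sum_b\mathbb E\|y_b-y'_b\|_{L^1(\pi)}$, with a modulus depending only on $(k,\ell,L)$.

In particular, $\mathcal G_p(\nu^{p,s})$ converges to $\gamma_p:=\mathcal G_p(\nu^{p,\infty})$.

## B A stable set of states

**Proposition 1.** *For every $\varepsilon>0$ there are $p\in(0,\kappa]$, $N\ge1$, $\xi>0$ and a nonempty convex set $\mathcal V$ of exact states with the following property. If a state $\nu$ satisfies $|\nu-\mu|\le\xi$ for some $\mu\in\mathcal V$, then*

*(i) $\mathcal G_0(\nu)\ge\gamma_p-\varepsilon$;*

*(ii) $(T_0\nu)g\in\mathcal V$ for some rule $g$.*

One step of the recursion may multiply an error by $\Lambda$. We shall show that a suitable rule reduces it by a much larger factor, provided that it lies in directions visible to the oracle.

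### B.1 Choice of the noise

Put $\eta=1/(60B(\Lambda+1))$. Let $E_b(p)$ be the closure in $L^1(\pi)$ of the vectors
$$\mathbb E\big[w\,(m_b^{p,\infty}-\pi)\big],\qquad w\text{ a bounded function of }m_b^{p,\infty}.\tag{6}$$
Conditioning on finite partitions shows that $m_b^{p,\infty}-\pi\in E_b(p)$ almost surely.

If $p'<p$, then $\nu^{p,s}$ is a garbling of $\nu^{p',s}$, by (T2) and (T3). The distance to a subspace is convex, so (4) gives $E_b(p)\subset E_b(p')$.

The unit ball of $\bigcup_{p>0}E_b(p)$ has a finite $\eta$-net for $|\cdot|$. This net lies in $E_b(p)$ for all small $p$. Fix $p\le\kappa$ small enough for this to hold in every bin. Set $p'=p/2$, and define $q>0$ by $1-p=(1-p')(1-q)$. By density, there is a finite set $D_b$ of vectors of the form (6) such that
$$\text{each }e\in E_b(p')\text{ with }\|e\|\le1\text{ satisfies }|e-v|\le2\eta\text{ for some }v\in D_b.\tag{7}$$

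**Lemma 2.** *There is $\delta_0>0$ with the following property. Let $m=m_b^{p,\infty}$, and let $m'$ be a random probability measure with mean $\pi$. Suppose that*
$$\mathbb E\|m-m'\|\le\delta\le\delta_0,\qquad \mathbb E\,\mathrm{dist}_{\|\cdot\|}\big(m'-\pi,E_b(p')\big)\le\zeta .$$
*Then every finite maximum $f=\max_c\langle\varphi_c,\cdot\rangle$ with $\varphi_c\in\mathcal C$ satisfies*
$$\mathbb Ef(N_qm)\le\mathbb Ef(m')+5\eta\delta+9L\zeta .$$

*Proof.* Subtract from $f$ a linear form that attains the maximum at $\pi$. This does not change the claim, since $N_qm$ and $m'$ have mean $\pi$. Now $f\ge0$, $f(\pi)=0$, and $f$ is a maximum of forms bounded by $2|\cdot|\le4L\|\cdot\|$.

Write $\alpha=\mathbb Ef(m')$. By convexity,
$$\mathbb Ef(N_qm)\le(1-q)\,\mathbb Ef(m)\le(1-q)(\alpha+4L\delta).$$
This proves the claim if $q\alpha\ge4L\delta$. Otherwise $\mathbb Ef(m)\le8L\delta_0/q$, which we now assume.

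Partition the probability measures into finitely many sets of $|\cdot|$-diameter at most $\epsilon$. Let $\lambda$ be the smallest positive probability that $m$ gives to one of these sets. Then, almost surely,
$$f(m)\le\omega:=2\epsilon+\frac{8L\delta_0}{q\lambda}.$$
Choosing $\epsilon$ and then $\delta_0$ makes $\omega$ as small as we wish, uniformly in $f$.

There is $u>0$ such that, for each $v\in D_b$,
$$\pi+uv=\mathbb E\big[(1+u(w-\mathbb Ew))\,m\big]$$
is an average of $m$ with nonnegative weights. Thus $f(\pi+uv)\le\omega$, and
$$f(N_qm+quv)=f\big((1-q)m+q(\pi+uv)\big)\le\omega .$$
Let $\varphi$ be a form attaining the maximum at $N_qm$. Since $\langle\varphi,N_qm\rangle\ge0$, we obtain $\langle\varphi,v\rangle\le\omega/(qu)$. Choose $\omega\le qu\eta$. By (7), we then have $\langle\varphi,e\rangle\le5\eta\|e\|$ for all $e\in E_b(p')$.

Since $m-\pi\in E_b(p')$, it follows that
$$f(N_qm)-f(N_qm')\le(1-q)\langle\varphi,m-m'\rangle\le5\eta\|m-m'\|+(5\eta+4L)\,\mathrm{dist}\big(m'-\pi,E_b(p')\big).$$
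Take expectations and use $f(N_qm')\le f(m')$. ∎

### B.2 Proof of Proposition 1

**The target.** Choose $\varepsilon_0>0$ with $\delta:=3(\Lambda+1)\varepsilon_0\le\delta_0$. Let $\nu^\circ$ be the state obtained by recording the class of $m_b^{p,\infty}$ in a finite partition of $L^1(\pi)$. This defines $N$.

For a fine enough partition, the posteriors of $\nu^\circ$ are arbitrarily close in mean to those of $\nu^{p,\infty}$. By (4) and Lemma 1(b), a garbling of $\nu^\circ$ is then close to $\nu^{p,s}$ for some large $s$. By (T1) and (T2), a garbling of $T_p\nu^\circ$ is close to $\nu^{p,s+1}$. We may therefore fix the partition so that
$$\text{some garbling of }T_p\nu^\circ\text{ is within }\varepsilon_0\text{ of }\nu^{p,\infty}\text{ for }\|\cdot\| .\tag{8}$$
The target is $\tau=N_q\nu^\circ$.

**The set.** For a state $\mu$, let $d_s(\mu)=\inf_g|\mu-\nu^{p',s}g|$. This function is convex. Given $\xi$, define $\xi_0=0$ and $\xi_{s+1}=2L\Lambda(\xi_s+\xi)$. Using (4), choose first $R$ and then $\xi$ so that $2L\Lambda\xi\le\varepsilon_0/2$ and
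$$\zeta:=\max_b\mathbb E\|m_b^{p',R+1}-m_b^{p',\infty}\|+3\Lambda\xi_R\le\frac{\varepsilon_0}{36LB}.$$
Set
$$\mathcal V=\big\{\mu\text{ exact state}:\ |\mu-\tau|\le\varepsilon_0,\ \ d_s(\mu)\le\xi_s\text{ for }0\le s\le R\big\}.$$
This set is convex. It contains $\tau$, which is a garbling of every $\nu^{p',s}$.

**Proof of (i).** We have $|\nu-\tau|\le\varepsilon_0+\xi$. Passing from $\tau$ to $\nu^\circ$, and from $W$ to $W_p$, changes the functions $y_b$ by $O(pL)$. Lemma 1(a) and (G) give (i) if $p$, $\varepsilon_0$ and $\xi$ are small and the partition is fine. The required bounds depend only on $(k,\ell,L,\varepsilon)$, so they can be imposed when each choice is made.

**Proof of (ii).** By (T1), $\|T_{p'}\mu-T_{p'}\tau\|\le\Lambda\varepsilon_0$. By (T3) and (8), some garbling $\nu'$ of $T_{p'}\mu$ is within $(\Lambda+1)\varepsilon_0$ of $\nu^{p,\infty}$. Lemma 1(a) couples its posteriors $m_b'$ to $m_b^{p,\infty}$ within $\delta$.

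Since $d_R(\mu)\le\xi_R$, the $\|\cdot\|$-distance from $\nu'$ to the garblings of $\nu^{p',R+1}$ is at most $\Lambda\xi_R$. Lemma 1(a) and convexity give $\mathbb E\,\mathrm{dist}(m'_b-\pi,E_b(p'))\le\zeta$. Thus Lemma 2 applies.

Let $\tilde m_b$ be the posterior of $T_{p'}\mu$. This channel has countably many marks, so the kernels into $[N]$ form a compact convex set. The minimax theorem gives
$$\min_{g'}\sum_c\big|\tau_b(c)-((T_{p'}\mu)g')_b(c)\big|=\max_{\varphi_1,\dots,\varphi_N\in\mathcal C}\Big[\sum_c\langle\varphi_c,\tau_b(c)\rangle-\mathbb E\max_c\langle\varphi_c,\tilde m_b\rangle\Big].$$
With $f=\max_c\langle\varphi_c,\cdot\rangle$, Jensen's inequality bounds the bracket by $\mathbb Ef(N_qm_b^{p,\infty})-\mathbb Ef(m_b')$. Summing Lemma 2 over the bins, we obtain $g'$ such that
$$|(T_{p'}\mu)g'-\tau|\le B(5\eta\delta+9L\zeta)\le\varepsilon_0/2 .$$
Also $d_{s+1}((T_{p'}\mu)g')\le2L\Lambda\,d_s(\mu)$, by (T1) and (T2).

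Since $\mu$ is exact, (T3) gives a rule $g$ with $(T_0\mu)g=(T_{p'}\mu)g'$. The state $(T_0\nu)g$ is exact, so $d_0$ vanishes on it. It is within $2L\Lambda\xi$ of $(T_0\mu)g$ for $|\cdot|$. It therefore satisfies all the conditions defining $\mathcal V$. ∎

## C The Bayes gain is at most the oracle gain

Fix a finite Borel partition of $\mathcal X$, depending only on $W$ and $k$, such that $W$ varies by at most $\kappa$ on each product of two classes. Let $C_i$ be the class of $Z_i$, and put
$$\Delta=\frac{H(C_1,\dots,C_\ell)}\ell-\lim_n\frac{H(C_1,\dots,C_n)}n .$$

**Proposition 2.** *For every $p\in(0,\kappa]$,*
$$\limsup_j\frac{F_{t_j}}{t_j}\le\frac{\gamma_p}\ell+\Delta+O\Big(\kappa\log\frac1\kappa\Big),$$
*where the implied constant depends only on $L$.*

**Lemma 3.** *Given a random variable $Z$, let $X$ and $X'$ be families of independent Bernoulli variables with parameters $p_e$ and $p'_e\le1/2$. If $|p_e-p_e'|\le q_e\le1/4$ for deterministic $q_e$, then*
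$$I(Z;X)\le I(Z;X')+\Big(4+\log\frac1\kappa\Big)\sum_eq_e+2\kappa\sum_e\mathbb Ep_e' .$$

*Proof.* Couple each pair monotonically, independently over $e$. It suffices to bound $I(Z;X\mid X')$. This is at most the expected divergence of the law of $X$ given $(X',Z)$ from any law depending only on $X'$. Take the product law with coordinates $\mathrm{Ber}(2q_e)$ if $X'_e=0$, and $\mathrm{Ber}(1-\kappa)$ if $X'_e=1$.

In the first case the true parameter is at most $2q_e$, so the divergence is at most $-\log(1-2q_e)\le4q_e$. In the second case, bounding divergence by cross-entropy gives a contribution of at most $q_e\log(1/\kappa)+2\kappa\,\mathbb Ep'_e$. ∎

*Proof of Proposition 2.* Write $n=t_j$. We define a graph $\tilde G_j$ on $V_j$. Its blocks of positions $\tilde Z$ are independent with law $\rho$. Nodes $u\in I_{i'}$ and $v\in I_i$ with $i'<i$ are joined with probability $r^{-3}W_p(\tilde Z_u,\tilde Z_v)/t_i$. There are no edges inside a cell. Let $\tilde F_j$ be the divergence of its law from the law obtained with $1$ in place of $W_p$, which we call the reference law.

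**Step 1: $\tilde F_j\le(\gamma_p/\ell+o(1))\,t_j$.** Apply the chain rule, revealing first the graph on $V_j\setminus I_j$, and then the edges of the blocks of $I_j$ one block at a time. The first graph has the law of an induced subgraph of $\tilde G_{j-1}$, so it contributes at most $\tilde F_{j-1}$.

Consider a block $\beta\subset I_j$. By convexity, its contribution can only increase if we condition on the graph $\mathcal F$ of all edges not incident to $\beta$. It is then
$$\mathbb E\,\Phi\big(\mathbb E[\Theta_j(S,\tilde Z)\mid\mathcal F,S]\big),\qquad \Phi(x)=x\log x .$$
Here $S$ is an independent set of edges incident to $\beta$, drawn from the reference law, and $\Theta_j$ is its likelihood ratio given the positions outside $\beta$. For large $j$ we have $\Theta_j\le e^{2\ell}L^{|S|}$. By the law of large numbers, $\Theta_j$ is asymptotically the expression (5), with one function $W_p(\cdot,\tilde Z_u)$ for each endpoint $u\notin\beta$ of $S$.

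Fix $s$. By Jensen's inequality, we may also reveal the positions of all blocks at distance at least $s$ from the blocks of these endpoints. Distance is measured in $\mathcal F$, with blocks contracted. Exploring to depth $s$ finds a tight number of blocks, so it produces disjoint trees with probability tending to one. By Poisson approximation, these trees converge to independent copies of the trees defining $\nu^{p,s}$.

The conditional density of the unrevealed positions is a product of block priors, edge factors and non-edge factors. For a node of bin $b$ at position $x$, the non-edge factors multiply to
$$\exp\Big(-\sum_{b'}a_{bb'}W_p\pi(x)+o(1)\Big),$$
in probability and uniformly in $x$. This is the corresponding factor in the Poisson tree. The endpoints are thus asymptotically independent given the revealed data, with posteriors $m_b^{p,s}$.

Since (5) is multilinear in the functions $y$, conditioning replaces each of them by $W_pm_b^{p,s}$. By dominated convergence, the contribution of $\beta$ is at most $\mathcal G_p(\nu^{p,s})+o(1)$. The bound is the same for all $\beta$, by symmetry. Letting $s\to\infty$ gives
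$$\tilde F_j\le\tilde F_{j-1}+(\gamma_p+o(1))\,|I_j|/\ell ,$$
and we sum over $j$.

**Step 2: reduction to mutual information.** We have
$$F_n=\mathbb E\,\mathrm{KL}\big(\mathbb P_n(\cdot\mid Z)\,\|\,\mathbb U_n\big)-I(Z;G_n),$$
and similarly for $\tilde F_j$. With $\Psi(w)=w\log w-w+1$,
$$\mathrm{KL}(\mathrm{Ber}(\alpha w)\|\mathrm{Ber}(\alpha))=\alpha\Psi(w)+O(\alpha^2).$$
By the ergodic theorem and uniform continuity, the first term of $F_n$ is $n\iint\Psi(W)\,d\pi\,d\pi+o(n)$.

For $\tilde G_j$, the reference edge probabilities sum to $(1+O(\kappa))n$, because $r^{-B}\le2^{-k}$. Also $|\Psi(W_p)-\Psi(W)|=O(\kappa\log\frac1\kappa)$. It remains to prove
$$I(\tilde Z;\tilde G_j)\le I(Z;G_n)+\big(\Delta+O(\kappa\log\tfrac1\kappa)+o(1)\big)n .\tag{9}$$

**Step 3: proof of (9).** Let $C$ and $\tilde C$ be the classes of $Z$ and $\tilde Z$ on $V_j$. For a class vector $c$, define $G^\circ(c)$ like $\tilde G_j$, using the values of $W$ at fixed representatives of the classes. Apply Lemma 3 twice, with $q_{uv}=O(\kappa)/\max(u,v)$. This gives
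$$I(\tilde Z;\tilde G_j)\le I(\tilde C;G^\circ(\tilde C))+O(\kappa\log\tfrac1\kappa)\,n,$$
$$I(C;G^\circ(C))\le I(Z;G_n)+O(\kappa\log\tfrac1\kappa)\,n .$$

Let $C'$ be obtained from $C$ by a uniform permutation $\sigma$ of the blocks within each cell. Both $C'$ and $\tilde C$ are exchangeable over blocks within cells, and their block frequencies have the same limit. They can therefore be coupled to differ on a set $D$ with $\mathbb E|D|=o(n)$. In particular $H(D)=o(n)$.

Couple the two graphs so that they agree on pairs disjoint from $D$. Every edge probability is $O_{k,L}(1/n)$, so the edges meeting $D$ carry $o(n)$ further information. Hence
$$I(\tilde C;G^\circ(\tilde C))\le I(C';G^\circ(C'))+o(n).$$
Finally, the construction of $G^\circ$ is invariant under $\sigma$, so
$$I(C';G^\circ(C'))\le I(C';G^\circ(C')\mid\sigma)+I(C';\sigma)=I(C;G^\circ(C))+H(C')-H(C).$$
Subadditivity gives $H(C')\le|V_j|\,H(C_1,\dots,C_\ell)/\ell$, while $H(C)$ is at least $|V_j|$ times the entropy rate. Thus $H(C')-H(C)\le\Delta n$, and (9) follows. ∎

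## D The algorithm attains the oracle gain

**Proposition 3.** *Let $\varepsilon>0$ and let $p$ be given by Proposition 1. Almost surely,*
$$\liminf_j\ \Gamma_{t_j}/t_j\ge(\gamma_p-2\varepsilon)/\ell .$$

*Proof.* Take $N$, $\xi$, $\mathcal V$ and $\tau$ from Section B. To a colouring $\chi$ of $A=A_j(z)$ we associate the state
$$\nu_b^\chi(c)=\frac1{|A_b|}\sum_{u\in A_b,\ \chi_u=c}\delta_{Z_u}.$$

**Step 1: choice of the expert.** The number of points in $T_0\nu$ is dominated by a fixed Poisson variable. There is thus a finite set $\mathcal R$ of simple rules that approximates every $(T_0\nu)g$ within $\xi/4$ for $|\cdot|$.

For a score $h$, put
$$J(\nu,h)=\mathbb E_\nu\log h(Y)-\log\mathbb E^0_\nu h(Y),$$
where the two expectations refer to the two laws defining $\mathcal G_0(\nu)$. By the Donsker–Varadhan formula, the supremum of $J(\nu,h)$ over simple scores is $\mathcal G_0(\nu)$. The set of states is weakly compact, and $J(\cdot,h)$ and $\mathcal G_0$ are continuous on it. Hence a finite set $\mathcal H$ satisfies
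$$\max_{h\in\mathcal H}J(\nu,h)\ge\mathcal G_0(\nu)-\varepsilon\quad\text{for all states }\nu .$$

Let $D(\nu,\nu')=\sum_{b,c}|\nu_b(c)-\nu_b'(c)|^2$. Choose $\vartheta$ so that $D\le2\vartheta$ implies $|\nu-\nu'|\le\xi/2$. By total boundedness, we can choose $U$ larger than the size of any family of states with pairwise $D\ge\vartheta/2$.

The blocks of positions, together with their tickets, form an ergodic sequence, and $|I_j|$ is proportional to $t_j$. So, almost surely, each ticket pattern has its expected asymptotic frequency in $I_j$, and the blocks with that pattern have empirical law tending to $\rho$. The convergence is uniform over bounded equicontinuous families of test functions. From now on we condition on the positions and tickets.

Draw the colour of each node $u$ in bin $b$ of $V_{j_0}$ independently from $\tau_b(\cdot\mid Z_u)$. By the ergodic theorem and the law of large numbers, the states of all its restrictions to the sets $A_{j_0}(z)$ tend to $\tau$ in probability as $j_0\to\infty$. For every large $j_0$ we can therefore fix $\chi_0$ such that they are all within $\xi/2$ of $\tau$. This specifies an expert, chosen independently of the edges.

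**Step 2: recolouring follows the recursion.** Suppose first that the list positions kept at every pruning are fixed in advance. We claim that the colourings in $\mathcal L_j(z)$ then use no edge incident to $V_j\setminus A_j(z)$ or to a node after $t_j$.

This follows by induction. Put $z'=(y,z_1,\dots,z_{B-2})$. A block of $V_{j+1}\setminus A_{j+1}(z)$ lies either after $t_j$ or in $V_j\setminus A_j(z')$. Its edges are therefore used neither by a parent nor by the recolouring.

A block of $V_{j+1}$ with ticket $f_{j+1}=y$ also lies after $t_j$ or in $V_j\setminus A_j(z')$. Given a parent $\chi\in\mathcal L_j(z')$, such blocks therefore have independent counts. By (2), the law of each count vector is within $O(1/t_j)$ of the Poisson law used in $T_0\nu^\chi$.

Fix a rule $g$, and consider the state of the recoloured blocks of $A_{j+1}(z)$ with ticket $y$. The functions $W\nu_b(c)$ form an equicontinuous family as $\nu$ varies. So the conditional mean of this state is within $o(1)$ of $(T_0\nu^\chi)g$ for $|\cdot|$, uniformly in $\chi$.

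The expected distance of the state to its mean is $O(t_j^{-1/2})$, since $|\cdot|$ is a finite sum of Hilbert seminorms. One block changes the state by $O(1/t_j)$. By McDiarmid's inequality, for large $j$, its distance to $(T_0\nu^\chi)g$ exceeds $\xi/8$ with probability at most $e^{-ct_j}$, for some $c>0$.

There are only $e^{O(j)}$ possible pruning histories up to stage $j$, and boundedly many parents, rules and pairs $(y,z)$. A union bound makes the estimate valid for all of them. In particular it holds for the actual history, although that history depends on the data.

**Step 3: pruning keeps a representative.** The lists $\mathcal L_j(z)$ are built before $I_{j+1}$ arrives. Given the past, $\hat D(\chi,\chi')$ has mean $D(\nu^\chi,\nu^{\chi'})+o(1)$, uniformly, and variance $O(1/t_j)$. Outside an event of probability $O(1/t_j)$, all these estimates are accurate within $\vartheta/2$.

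In that case the kept states have pairwise $D\ge\vartheta/2$, so the cap $U$ is not reached. Each discarded state is within $\xi/2$ of a kept one.

**Step 4: induction.** Assume that the events of Steps 2 and 3 hold for all $j\ge j_0$. We claim that, before pruning, every list contains a colouring whose state is within $\xi/2$ of $\mathcal V$. This holds at stage $j_0$.

If it holds at stage $j$, then every pruned list contains a state within $\xi$ of $\mathcal V$. For each $y$, take such a parent. By Proposition 1(ii), some rule of $\mathcal R$ maps it within $\xi/4$ of $\mathcal V$. The new state is, up to $o(1)$, the uniform average over $y$ of the states from Step 2. By convexity, its distance to $\mathcal V$ is at most $\xi/4+\xi/8+o(1)\le\xi/2$.

**Step 5: prediction.** By Step 4 and Proposition 1(i), some $\chi\in\mathcal L_j(1,\dots,1)$ and $h\in\mathcal H$ satisfy $J(\nu^\chi,h)\ge\gamma_p-2\varepsilon$. Given the past, the variables $\log(\bar h_\beta/\mathbb E_{\mathbb U}\bar h_\beta)$, for $\beta\subset I_{j+1}$, are independent and bounded. By Jensen's inequality and the Poisson approximation above, the average of their means is at least $J(\nu^\chi,h)-o(1)$.

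By Hoeffding's inequality and the Borel–Cantelli lemma, their sum is almost surely at least
$$(\gamma_p-2\varepsilon-o(1))\,|I_{j+1}|/\ell .$$
Averaging over $(\chi,h)$ costs $O(1)$ per stage. The weight of the expert in (3) and its late start cost a finite amount.

The stated bound thus holds outside an event of probability at most
$$\sum_{j\ge j_0}\big(e^{O(j)-ct_j}+O(1/t_j)\big).$$
The mixture (3) contains these experts for all $j_0$, and this sum tends to zero as $j_0\to\infty$. ∎

## E Proof of Theorem 1

The running time was established in Section 4.3. Assume A1 and A2, fix $(k,\ell)$, and put $\Gamma_*=\liminf_j\Gamma_{t_j}/t_j\ge0$.

Decompose the law of $Z$ into ergodic components $\omega$ for the shift by $\ell$. The predictor does not depend on $\omega$. Propositions 2 and 3, with $\varepsilon\to0$, give for almost every component
$$\limsup_jF^\omega_{t_j}/t_j\le\mathbb E^\omega\Gamma_*+\Delta^\omega+O(\kappa\log\tfrac1\kappa).$$

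We integrate this inequality. By convexity, $F_n$ is at most the average of $F_n^\omega$, and $F_n^\omega/n$ is bounded by a constant depending only on $L$. Entropy is concave, and the entropy rate is the average of the entropy rates of the ergodic components [11]. The average of $\Delta^\omega$ is therefore at most
$$\Delta_{k,\ell}=\frac{H(C_1,\dots,C_\ell)}\ell-\lim_n\frac{H(C_1,\dots,C_n)}n ,$$
computed under the original law. Fatou's lemma, applied in both directions, yields
$$\limsup_j\frac{F_{t_j}}{t_j}\le\mathbb E\Gamma_*+\Delta_{k,\ell}+O(\kappa\log\tfrac1\kappa),\qquad \liminf_j\frac{\mathbb E\Gamma_{t_j}}{t_j}\ge\mathbb E\Gamma_* .\tag{10}$$

By (1), the regret is nondecreasing in $n$. Since $t_{j+1}/t_j\to r<2$,
$$\limsup_n\frac{\mathrm{Reg}_n}n\le2\Delta_{k,\ell}+O(\kappa\log\tfrac1\kappa).$$
For fixed $k$, we have $\Delta_{k,\ell}\to0$ as $\ell\to\infty$. Letting $\ell\to\infty$ and then $k\to\infty$ proves that $\mathrm{Reg}_n=o(n)$.

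Finally, $F_n\ge\mathbb E\Gamma_n$, the sequence $F_n$ is nondecreasing, and $F_n=O(n)$. By (10), the upper and lower limits of $F_n/n$ differ by at most $\Delta_{k,\ell}+O(\kappa\log\frac1\kappa)$. The same two limits in $\ell$ and $k$ show that they are equal. ∎
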